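# A deterministic proof of the $\mathcal L_2$ distance bound for validated penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Fisher (2016b) bound the $\mathcal L_2$ distance between the OLS estimate and a penalized estimate tuned by validation or cross-validation. Their bound has three terms, is asserted with high probability, and is derived from VC theory and concentration inequalities. We give a proof of a few lines that uses no probability and treats both tuning methods at once. For the lasso, the bound holds on every sample with two of its three terms deleted. For an $\mathcal L_\gamma$ penalty and $p$ regressors, the same is true after one constant is multiplied by $p^{|1-1/\gamma|}$. A correction is unavoidable: the original statement is false for ridge regression, where our factor has the best possible order. The argument also gives $\mathcal L_2$-consistency for every penalty when $p$ is small relative to the sample size.

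## 1 Introduction

A penalized regression gives up some in-sample fit in the hope of predicting better on new data. It is natural to ask how far this moves the estimate from OLS. Xu, Hong and Fisher (2016b), hereafter XHF, answer in terms of **generalization ability** (GA), the performance of an estimate on data not used to compute it. Their main result for penalized regression is their Theorem 3, which bounds the distance using the residuals of the OLS estimate.

In this paper, we derive that result from two comparisons with OLS. The penalized estimate has no larger test error, and it has no larger norm. Both comparisons follow from the definition of the estimate, so the distribution of the data plays no part.

### 1.1 Earlier approaches to the distance bound

XHF begin with a VC inequality relating the population error to the training error. Concentration inequalities then carry this to the test error, under validation and again under cross-validation. The resulting bounds are specialized to OLS with Gaussian errors. Finally, XHF expand a square and apply Hölder's inequality and an eigenvalue bound. Xu, Hong and Fisher (2016a) take the same route for the lasso, and Xu, Hong and Fisher (2016c) build on the same test-error bound. We know of no other proof.

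We keep XHF's final algebraic steps and remove the probabilistic argument that precedes them. The algebra is an instance of the standard "basic inequality" method (Bühlmann and van de Geer, 2011, Chapter 6). Chatterjee (2013) uses such an inequality with $\mathcal L_1$–$\mathcal L_\infty$ duality in a short proof of prediction consistency for the lasso. Chatterjee and Jafarov (2015, eq. (4.1)) apply it on a held-out fold, expanding around the true parameter. Chetverikov, Liao and Chernozhukov (2021) obtain nearly optimal rates for the cross-validated lasso in high dimensions, a harder problem than the one considered here.

### 1.2 Major results and contribution

The **first contribution** is the short proof. For the lasso, it establishes both parts of XHF's Theorem 3 in a stronger form, with their constant and without distributional assumptions. For other penalties, it does the same whenever the penalized estimate has no larger $\mathcal L_1$ norm than OLS. XHF's proof uses that property for all penalties, but it is not automatic.

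The **second contribution** is the correct statement for general penalties. The same proof gives XHF's bound with an extra factor $p^{|1-1/\gamma|}$. A counterexample shows that ridge regression requires a factor of order $\sqrt p$, so the uncorrected statement cannot be proved.

The **third contribution** is a direct proof of the resulting $\mathcal L_2$-consistency, with an explicit rate.

Section 2 fixes notation and states XHF's bound. Section 3 presents our results and Section 4 concludes. Appendix 1 proves the bound and consistency. Appendix 2 contains the counterexamples, on which Appendix 1 does not depend.

## 2 Generalization error and the distance bound

### 2.1 Definitions and assumptions

**Definition 1 (Rounds and errors).** In each round $q=1,\dots,K$ there is a **training set** $(Y_t^q,X_t^q)$ of size $n_t$ and a **test set** $(Y_s^q,X_s^q)$ of size $n_s$, each with $p$ regressors. Validation is the case $K=1$. The **empirical training error** (eTE) and **empirical generalization error** (eGE) of $b\in\mathbb R^p$ are
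$$
\mathcal R_t^q(b)=\frac1{n_t}\|Y_t^q-X_t^qb\|_2^2,\qquad
\mathcal R_s^q(b)=\frac1{n_s}\|Y_s^q-X_s^qb\|_2^2 .
$$
We write $\langle z\rangle=K^{-1}\sum_q z^q$ for an average over rounds and usually omit the superscript $q$.

**Definition 2 (Penalized regression).** Fix $\gamma\in(0,\infty]$ and a nondecreasing real function $\mathrm{Penalty}$. For each $\lambda$ in a set of nonnegative values containing $0$, and in each round, let
$$
b_\lambda\in\operatorname*{argmin}_b\ \mathcal R_t(b)+\lambda\,\mathrm{Penalty}(\|b\|_\gamma).
$$
Put $b_{OLS}=b_0$ and $b_{pen}=b_{\hat\lambda}$, where $\hat\lambda$ minimizes $\langle\mathcal R_s(b_\lambda)\rangle$.

In XHF, the **lasso** has penalty $\lambda\|b\|_1$ and **ridge regression** has penalty $\lambda\|b\|_2$. Their Algorithm 1 starts at $\lambda=0$ and increases $\lambda$ by a fixed step until $b_\lambda=0$.

We use the abbreviations
$$
\Delta=b_{pen}-b_{OLS},\qquad e_s=Y_s-X_sb_{OLS},\qquad g=\frac1{n_s}X_s^Te_s .
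$$
Thus $g$ measures the failure of the OLS moment condition on the test set. Let $\rho$ be the smallest eigenvalue of $X_s^TX_s/n_s$ over all rounds. XHF's verbal definition of $\rho$ omits the normalization, but their proof uses $\|X_s\Delta\|_2^2/n_s\ge\rho\|\Delta\|_2^2$, which fixes its meaning.

**Assumptions**

- **B1.** The minimizers in Definition 2 exist.
- **B2.** Each $X_t^q$ has full column rank, and $\rho>0$.

These say only that the estimates exist, that OLS is unique, and that the bounds below are finite.

### 2.2 The bound of Xu, Hong and Fisher

XHF assume independent sampling and regularity of the loss (their A1–A3), together with an exogenous linear model $Y=X\beta+u$ without perfect collinearity (A4–A6). The errors are Gaussian with variance $\sigma^2$. For VC dimension $h$ and $\varpi\in(0,1)$, put
$$
\epsilon=\frac{h\ln(n_t/h)+h+\ln n_t}{n_t},\qquad
\varsigma=\frac{2\sigma^4}{n_s\sqrt{1-\varpi}},\qquad
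D=\frac{\mathcal R_t(b_{OLS})}{1-\sqrt\epsilon}-\mathcal R_s(b_{OLS}).
$$
Their Theorem 3 asserts each of the following with probability at least $\varpi(1-1/n_t)$.

1. (**Validation**)
$$
\|\Delta\|_2\le\sqrt{\frac{|D|}{\rho}}+\sqrt{\frac{4\|g\|_\infty\|b_{OLS}\|_1}{\rho}}+\sqrt{\frac{\varsigma}{\rho}}.\tag{1}
$$
2. (**$K$-fold cross-validation**)
$$
\langle\|\Delta\|_2^2\rangle\le\frac{|\langle D\rangle|}{\rho}+\frac{4\langle\|g\|_\infty\|b_{OLS}\|_1\rangle}{\rho}+\frac{\varsigma}{\rho}.\tag{2}
$$

The outer terms originate in XHF's Theorem 1. That theorem claims, for a general loss and an eTE minimizer $b_{train}$, that
$$
\mathcal R_s(b_{train})\le\frac{\mathcal R_t(b_{train})}{1-\sqrt\epsilon}+\varsigma'\tag{3}
$$
with probability at least $\varpi(1-1/n_t)$. Here $\varsigma'$ is given by one of three formulas, according to the tail of the loss. Each tends to zero as $n_s\to\infty$ with everything else fixed. Avoiding (3) also removes a gap in the original argument.

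**Proposition 1 (Failure of the general eGE bound).** *There is a population satisfying A1–A3, with bounded loss, and a choice of $n_t,n_s,\varpi$, for which (3) has probability less than $\varpi(1-1/n_t)$ under each of the three formulas for $\varsigma'$.*

Valid VC bounds under moment conditions are given by Cortes, Greenberg and Mohri (2013). We do not need them.

## 3 Finite-sample and asymptotic results for penalized regression

### 3.1 Outline of the argument

Since $\lambda=0$ is a candidate, validation gives $\mathcal R_s(b_{pen})\le\mathcal R_s(b_{OLS})$. XHF replace the right side by a probabilistic upper bound and later subtract $\mathcal R_s(b_{OLS})$ from both sides. The quantity $D+\varsigma$ is exactly the slack created by that replacement. Subtracting first leaves zero, and no upper bound on the eGE is needed.

### 3.2 Main results

#### 3.2.1 Case: $n\ge p$

Let $\gamma^*$ be the Hölder conjugate of $\gamma$ when $\gamma\ge1$, and let $\gamma^*=\infty$ when $\gamma<1$. Put $\kappa=p^{|1-1/\gamma|}$, so that $\kappa=1$ for the lasso.

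**Theorem 1 (Deterministic distance bound).** *For every data set satisfying B1 and B2, under validation or $K$-fold cross-validation,*
$$
\rho\,\langle\|\Delta\|_2^2\rangle\ \le\ 4\,\langle\|g\|_{\gamma^*}\|b_{OLS}\|_\gamma\rangle\ \le\ 4\kappa\,\langle\|g\|_\infty\|b_{OLS}\|_1\rangle.\tag{4}
$$
*If $\|b_{pen}\|_1\le\|b_{OLS}\|_1$ in every round, the outer inequality holds with $\kappa=1$, whatever the penalty.*

*In particular, (1) and (2) hold for the lasso on every such data set, even without their first and third terms. They hold in the same sense for every penalty once $4$ is replaced by $4\kappa$.*

Two features of the theorem deserve comment.

- (*No sampling assumptions*) The observations may be dependent or heavy-tailed, and the linear model may be misspecified.
- (*Only the moment condition matters*) If OLS satisfies its moment condition on the test sets, then $g=0$ and the selected estimate is OLS itself.

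The next result shows that $\kappa$ cannot be dropped, even with all of XHF's assumptions and all three of their terms.

**Proposition 2 (Necessity of the correction for ridge regression).** *Let $p\ge5$ and $0<k\le\sqrt{p-2}/400$. Consider ridge regression under validation with any step size $\delta\in(0,1/2]$. There are a population satisfying A1–A6 with independent Gaussian errors, sample sizes $n_t=n_s$, and $\varpi\in(0,1)$, for which (1), with $4$ replaced by $4k$, has probability less than $\varpi(1-1/n_t)$. This remains true if the training and test sets are standardized.*

Taking $k=1$ and $p$ large disproves (1) for ridge regression. Since Theorem 1 gives the bound with $k=\sqrt p$, our correction for ridge is optimal up to an absolute constant.

For consistency, write $\tilde n=\min\{n_t,n_s\}$, $T=X_t^TX_t/n_t$ and $S=X_s^TX_s/n_s$. Moments in the next statement are conditional on the regressors and the partition.

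**Corollary 1 ($\mathcal L_2$-consistency for every penalty).** *Assume B1 and $Y=X\beta+u$, with $\mathbb Eu=0$ and $\operatorname{var}(u)=\sigma^2I$. Suppose that the eigenvalues of $T$ and $S$ are at least $c>0$ in every round, and that $\langle\operatorname{tr}S\rangle\le Cp$. Then*
$$
\mathbb E\,\langle\|b_{pen}-\beta\|_2^2\rangle\le\frac{18\,C\sigma^2}{c^2}\cdot\frac p{\tilde n}.
$$
*For fixed $c$, $C$ and $\sigma$, the estimate is therefore $\mathcal L_2$-consistent when $p/\tilde n\to0$.*

This is the conclusion of XHF's Corollary 2, with the eigenvalue conditions made explicit and without normality. For standardized regressors one may take $C=1$.

#### 3.2.2 Case: $n<p$

Here XHF compare the lasso with the forward stagewise estimate $b_{FSR}$. Define $\Delta$ and $g$ with $b_{FSR}$ in place of $b_{OLS}$. The argument for their Proposition 4 takes as given that
$$
\langle\mathcal R_s(b_{pen})\rangle\le\langle\mathcal R_s(b_{FSR})\rangle,\qquad
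\|b_{pen}\|_1\le\|b_{FSR}\|_1,\qquad
\frac1{n_s}\|X_s\Delta\|_2^2\ge\rho_{re}\|\Delta\|_2^2,
$$
where $\rho_{re}>0$ is a restricted eigenvalue. These are the only properties used in eqs. (5) and (6) below. Whenever they hold, we therefore obtain
$$
\rho_{re}\langle\|\Delta\|_2^2\rangle\le4\langle\|g\|_\infty\|b_{FSR}\|_1\rangle,
$$
which is their bound with two terms deleted. We make no consistency claim for $n<p$.

## 4 Conclusion

The distance between a validated penalized estimate and OLS is controlled, sample by sample, by the OLS moment condition on the test set. The proof needs only the expansion of a square and Hölder's inequality. It strengthens XHF's theorem for the lasso and corrects it for general penalties. Probability enters only when the estimate is compared with the true parameter, and second moments suffice there.

## Appendix 1

**Proof of Theorem 1.** Since $\lambda=0$ is a candidate, $\langle\|e_s-X_s\Delta\|_2^2\rangle\le\langle\|e_s\|_2^2\rangle$. Expanding the square gives
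$$
\rho\langle\|\Delta\|_2^2\rangle\le\frac1{n_s}\langle\|X_s\Delta\|_2^2\rangle\le2\langle g^T\Delta\rangle.\tag{5}
$$
A vector with larger $\mathcal L_\gamma$ norm than $b_{OLS}$ has strictly larger training error and no smaller penalty, so it cannot be $b_{pen}$. Hölder's inequality therefore gives, in every round,
$$
g^T\Delta\le\|g\|_{\gamma^*}\big(\|b_{pen}\|_\gamma+\|b_{OLS}\|_\gamma\big)\le2\|g\|_{\gamma^*}\|b_{OLS}\|_\gamma,\tag{6}
$$
where for $\gamma<1$ we also use $\|\cdot\|_1\le\|\cdot\|_\gamma$. Substituting (6) into (5) proves the first inequality in (4), and with it the lasso case.

For the second inequality, if $\gamma\ge1$, use $\|g\|_{\gamma^*}\le\kappa\|g\|_\infty$ and $\|b_{OLS}\|_\gamma\le\|b_{OLS}\|_1$. If $\gamma<1$, use $\|b_{OLS}\|_\gamma\le\kappa\|b_{OLS}\|_1$. When $\|b_{pen}\|_1\le\|b_{OLS}\|_1$, eq. (6) holds with $(1,\infty)$ in place of $(\gamma,\gamma^*)$. Finally, the first and third terms of (1) and (2) are nonnegative. ∎

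**Proof of Corollary 1.** Let $P$ be the orthogonal projection onto the column space of $X_s$. Then
$$
2n_s\,g^T\Delta=2(Pe_s)^TX_s\Delta\le\tfrac12\|X_s\Delta\|_2^2+2\|Pe_s\|_2^2,
$$
so (5) gives $c\langle\|\Delta\|_2^2\rangle\le4\langle\|Pe_s\|_2^2\rangle/n_s$.

We have $Pe_s=Pu_s-X_s(b_{OLS}-\beta)$. The vector $b_{OLS}-\beta$ has mean zero and covariance $\sigma^2T^{-1}/n_t$, and it is uncorrelated with $u_s$. Since $C\ge c$,
$$
\frac1{n_s}\mathbb E\langle\|Pe_s\|_2^2\rangle=\frac{\sigma^2p}{n_s}+\frac{\sigma^2\langle\operatorname{tr}(ST^{-1})\rangle}{n_t}\le\frac{2C\sigma^2p}{c\,\tilde n},
$$
$$
\mathbb E\|b_{OLS}-\beta\|_2^2\le\frac{\sigma^2p}{c\,n_t}\le\frac{C\sigma^2p}{c^2\tilde n}.
$$
The result follows from $\|b_{pen}-\beta\|_2^2\le2\|\Delta\|_2^2+2\|b_{OLS}-\beta\|_2^2$. ∎

## Appendix 2

**Proof of Proposition 1.** Fit a constant $b\in[0,1]$ with loss $(y-b)^2$. Fix $\varpi=0.9$ and $n_t\ge10$ large enough that $\epsilon<1$. Let $y$ be Bernoulli with mean $1/n_t$. The loss is at most $1$ and its mean is at least $\operatorname{var}(y)>0$, so all moments and moment ratios in the formulas for $\varsigma'$ are bounded uniformly in $b$.

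With probability $(1-1/n_t)^{n_t}\ge1/4$, all training outcomes are zero. Then $b_{train}=0$ and its eTE is zero. As $n_s\to\infty$, its eGE tends almost surely to $1/n_t$, while $\varsigma'\to0$. The probability of (3) thus has upper limit at most $3/4$, whereas $\varpi(1-1/n_t)\ge0.81$. ∎

**Proof of Proposition 2.** Write $m=p-2$ and $n_t=n_s=N>2p$, and let $0<\sigma<1$. We choose $N$, then $\varpi$, then $\sigma$ at the end.

*The population.* Define the orthonormal vectors
$$
f=\frac{(1,1,0,\dots,0)^T}{\sqrt2},\qquad
f'=\frac{(1,-1,0,\dots,0)^T}{\sqrt2},\qquad
a=\frac{(0,0,1,\dots,1)^T}{\sqrt m},
$$
and put $\beta=(2f+a)/3$. In an orthonormal basis beginning with $f,a,f'$, define
$$
T=\begin{pmatrix}1&1-\sigma^2/N\\1-\sigma^2/N&1\end{pmatrix}\oplus I_m,\qquad
S=\frac19\begin{pmatrix}8&8\\8&17\end{pmatrix}\oplus\frac{10}9\oplus\frac{m-17/9}{m-1}I_{m-1}.
$$
In the original coordinates, both matrices have unit diagonal. Both $T$ and $S-I/3$ are positive definite.

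Give each observation independently one of $4p$ labels, each with probability $1/(2N)$, and otherwise a null label. The $2p$ *$T$-labels* set $\mathbf x$ equal to $\pm\sqrt{N/2}$ times the columns of $T^{1/2}$. The $2p$ *$S$-labels* do the same with $S^{1/2}$, and the null label sets $\mathbf x=0$. Let $y=\mathbf x^T\beta+\sigma v$, with $v$ an independent standard normal variable. Then $\mathbf x$ has mean zero and positive definite covariance $(T+S)/2$, and the population satisfies A1–A6.

Let $E$ be the event that the training set contains each $T$-label once, the test set contains each $S$-label once, and all other labels are null. Its probability does not depend on $\sigma$, and
$$
\mathrm P(E)=\left[\frac{N!}{(N-2p)!}(2N)^{-2p}\Big(1-\frac{2p}N\Big)^{N-2p}\right]^2\longrightarrow(2e)^{-4p}>0\quad(N\to\infty).
$$
On $E$, the regressors are centered in both sets, $X_t^TX_t/N=T$, $X_s^TX_s/N=S$, and $\rho>1/3$.

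*The estimates as $\sigma\to0$.* Fix labels in $E$ and fix the variables $v$. Then
$$
b_{OLS}=\beta+\frac{\sigma}{\sqrt N}T^{-1/2}\zeta,
$$
where $\zeta_j=(v_{j,+}-v_{j,-})/\sqrt2$ uses the two training observations associated with column $j$. Given the labels, $\zeta$ is standard normal. The matrix $T$ has eigenvalue $\sigma^2/N$ on $f-a$, and its other eigenvalues are at least $1$. Hence
$$
b_{OLS}\to\beta+Z(f-a),\qquad Z=\tfrac12(f-a)^T\zeta\sim\mathcal N(0,\tfrac12).
$$
Also $\mathcal R_t(b_{OLS})\le\mathcal R_t(\beta)\to0$ and $\varsigma\to0$.

For $\lambda>0$, the ridge objective converges locally uniformly to
$$
(f^Tb+a^Tb-1)^2+\|b_\perp\|_2^2+\lambda\|b\|_2,
$$
where $b_\perp$ is the component orthogonal to $f$ and $a$. Its unique minimizer is $s_\lambda(f+a)$, with $s_\lambda=\max\{0,\frac12-\frac{\sqrt2}{8}\lambda\}$. The estimates stay bounded because $\lambda\|b_\lambda\|_2\le\mathcal R_t(0)$. Therefore $b_\lambda\to s_\lambda(f+a)$. Only a fixed finite set of grid values matters, since $b_\lambda=0$ once $\lambda\ge2\|X_t^TY_t\|_2/N$, and this threshold tends to $2\sqrt2$.

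Standardization does not change these limits. The regressors are already standardized on $E$. In each set, the sample mean of $y$ tends to $0$ and its sample variance tends to $1$, because $\beta^TT\beta\to1=\beta^TS\beta$. Centering $Y_t$ leaves $b_{OLS}$ unchanged, and rescaling multiplies it by a factor tending to $1$.

*The violation.* First evaluate the limits at $Z=1/3$. Then
$$
b_{OLS}\to f,\qquad g\to S(\beta-f)=\frac a3,\qquad\mathcal R_s(b_{OLS})\to\frac19 .
$$
Since $s_\delta\in[0.4,0.5]$,
$$
\mathcal R_s(b_\delta)\to\frac89(1-2s_\delta)^2+\Big(\frac13-s_\delta\Big)^2\le\frac{8}{225}+\frac1{36}<\frac19.\tag{7}
$$
Thus validation selects a positive $\lambda$. Every such candidate has limiting distance $\sqrt{(1-s_\lambda)^2+s_\lambda^2}\ge1/\sqrt2$ from OLS. However, the right side of (1), with $4k$ in place of $4$, tends to
$$
\sqrt{\frac1{9\rho}}+\sqrt{\frac{4\sqrt2\,k}{3\rho\sqrt m}}\le\frac1{\sqrt3}+\frac{2^{1/4}}{10}<0.7<\frac1{\sqrt2}.\tag{8}
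$$

All these limits are continuous in $Z$ and do not depend on $N$ or $\varpi$. The strict comparisons therefore persist for $Z$ in an open interval $J\ni1/3$ that does not depend on $N$ or $\varpi$. By Fatou's lemma,
$$
\liminf_{\sigma\to0}\mathrm P(\text{the bound fails})\ge\pi_N:=\mathrm P(E)\,\mathrm P(Z\in J\mid E),
$$
and $\pi_N$ has a positive limit as $N\to\infty$. Choose $N$ with $\epsilon<1$ and $1/N<\pi_N$. Next choose $\varpi$ with $1-\varpi(1-1/N)<\pi_N$. Any sufficiently small $\sigma$ now gives the proposition.

If A6 is read as requiring full sample rank almost surely, add a sufficiently small independent Gaussian vector to $\mathbf x$ before generating $y$. For fixed $\sigma$, the violation above follows from finitely many strict inequalities between functions continuous at full-rank data. By Fatou's lemma again, the failure probability still exceeds $1-\varpi(1-1/N)$. ∎
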